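# LTLf Modulo Linear Arithmetic Is Decidable up to Any Relative Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability, model checking and anticipatory monitoring are undecidable for LTLf modulo linear arithmetic, so their reduction to constrained Horn clauses (CHCs) carries no guarantee of success. We prove that all three problems can be solved up to any relative tolerance $\delta>0$ on the coefficients, applied independently at each step. Given a formula over linear integer and real arithmetic, our algorithm returns either a word that satisfies it within the tolerance or an exact proof of unsatisfiability. The proof is a solution of the formula's CHC system built from monomial inequalities. Neither the data nor the length of words is bounded. The tolerance applies also to constraints that merely copy a value. We show that the problem remains undecidable if copies are exact, if the tolerance is absolute, or if squaring is allowed.

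## 1 Introduction

Linear temporal logic [26] and its finite-trace variant LTLf [11] are standard languages for specifying how a system evolves. LTLf modulo theories [17] lets their atoms constrain numerical data, including data at different instants. Over linear arithmetic this suffices to describe counter machines, and the basic decision problems become undecidable.

One response is to restrict the atoms or the way they interact [12, 14, 18, 19]. Another, due to Faella and Parlato [13], is to translate an unrestricted quantifier-free formula into a symbolic data-word automaton (SDWA) and pass the emptiness problem to a CHC solver. This works well in their experiments. However, a solver can establish unsatisfiability only if there is an invariant that it can express. The reduction does not tell us when such an invariant exists or which language it needs.

We give an answer for linear arithmetic. Call a word a *$\delta$-model* if it satisfies the formula after each coefficient of each atom is multiplied, separately at each position, by a factor in $[1-\delta,1+\delta]$. We prove that **if a formula has no $\delta$-model for some $\delta>0$, then its CHC system has a computable solution made of sign conditions and monomial inequalities**, such as $|x|^5\le 2|y|^2$. Linear invariants do not suffice.

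Tolerances are known to restore decidability on bounded state spaces, where a finite grid gives an adequate abstraction [1, 15, 27]. Here each variable may be arbitrarily large or arbitrarily close to zero, independently of the others. The orders of magnitude of the variables act as unbounded counters that can be incremented, decremented and compared. Our main technical result is that such counters can be analyzed as soon as they are allowed to drift.

The same construction handles model checking. It also yields runtime monitors that make no solver calls during execution, and it extends to satisfiability over infinite words.

Our contributions, all for quantifier-free linear integer and real arithmetic, are the following.

- We decide emptiness of SDWAs up to any relative tolerance, with an exact CHC solution as the negative answer (Theorem 2).
- For systems of difference constraints, we compute an inductive semilinear relation that lies between exact reachability and reachability with slack $\varepsilon$ (Theorem 4).
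- We derive terminating procedures for satisfiability, model checking and monitoring, each up to the tolerance (Section 6).
- We show that three natural changes to the setting each restore undecidability (Theorem 1).

The tolerance affects every numerical atom, including $\bigcirc x=x$. A formula that is unsatisfiable only because some value is preserved exactly for an unbounded time may therefore have $\delta$-models. We give no complexity bound and report no implementation.

## 2 Data Words and Linear Constraints

We write $[n]$ for $\{1,\dots,n\}$ and $|\cdot|$ for the maximum norm. A tolerance $\delta$ is always a rational number in $(0,1)$.

**Data words.** A *data signature* is a finite set of fields. Each field is *numeric*, of type $\mathbb R$ or $\mathbb Z$, or has a finite type. A *symbol* assigns a value to each field, and a *data word* is a finite sequence of symbols.

**Constraints.** A *linear atom* has the form $a_0+\sum_i a_iz_i\bowtie 0$, with rational $a_i$, distinct numeric variables $z_i$, and ${\bowtie}\in\{<,\le,=\}$. A *constraint* is a Boolean combination of linear atoms and predicates on finite-valued variables.

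A *$\delta$-variant* of an atom multiplies each $a_i$, including $a_0$, by its own factor in $[1-\delta,1+\delta]$. A valuation *$\delta$-satisfies* a constraint if it satisfies it after each linear atom is replaced by some $\delta$-variant. This is the componentwise backward error of Oettli and Prager [25]. The variants of a left-hand side take exactly the values within $\delta(|a_0|+\sum_i|a_iz_i|)$ of the original value. Hence $\delta$-satisfaction is itself expressible by a constraint.

**Definable sets.** A set is *semilinear* if it is first-order definable in $(\mathbb R,+,<,1)$, possibly with additional finite-valued components. This theory has effective quantifier elimination. A *monomial formula* is a Boolean combination of predicates on finite-valued variables, sign conditions, and inequalities
$$\prod_i|z_i|^{k_i}\le \gamma\prod_i|z_i|^{l_i}\qquad(k_i,l_i\in\mathbb N,\ \gamma\in\mathbb Q_{>0}).$$

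## 3 LTLf Modulo Linear Arithmetic

**Syntax and semantics.** The term $\bigcirc^n x$ denotes the value of field $x$ after $n\ge0$ further positions. Formulas are given by
$$\varphi::=\theta\mid\neg\varphi\mid\varphi\wedge\varphi\mid X\varphi\mid\varphi\,U\,\varphi,$$
where $\theta$ is a linear atom over numeric terms or a predicate on finite-valued terms. An atom that reads past the end of the word is false. The operators have their usual LTLf meaning. The weak next constructor of [13] is expressible, so we omit it.

**Definition 1.** A word is a *$\delta$-model* of $\varphi$ if one can choose a $\delta$-variant for each linear atom and each position so that $\varphi$ holds. An algorithm solves the *$\delta$-satisfiability problem* if it always terminates with a true statement among "$\varphi$ has a $\delta$-model" and "$\varphi$ has no model".

Every model is a $\delta$-model, so at least one of the statements is true.

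**Example 1.** Let $x,y$ be real fields, and put
$$\mathit{up}=({\bigcirc}x=2x\wedge{\bigcirc}y=8y),\qquad \mathit{down}=(2{\bigcirc}x=x\wedge4{\bigcirc}y=y),$$
$$\varphi_{\rm ex}=(x=1\wedge y=1)\wedge\big(\mathit{up}\;U\;(\mathit{down}\;U\;(x\ge1\wedge2y\le1))\big).$$
Both kinds of step double $y^2/x^5$. Take $\delta=1/100$ and $\kappa=101/99$. In a $\delta$-model, $x$ and $y$ stay positive until the goal is met. The quantity $y^2/x^5$ is initially at least $\kappa^{-7}$, and each step multiplies it by at least $2\kappa^{-7}>1$. At the goal it is at most $\kappa^7/4<\kappa^{-7}$. So there is no $\delta$-model.

The details of Definition 1 matter, as the next theorem shows. Its proof is in Appendix B.

**Theorem 1.** *There is a $\delta>0$ for which no algorithm solves $\delta$-satisfiability after any one of the following changes:*

*(a) a $\delta$-variant instead adds a number in $[-\delta,\delta]$ to $a_0$;*

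*(b) atoms $t'=t^2$ between terms are admitted, with both coefficients subject to the tolerance;*

*(c) atoms $t'=t$ between terms are exempt from the tolerance.*

## 4 Symbolic Data-Word Automata

**Definition 2** ([13], for linear arithmetic)**.** An SDWA $\mathcal A$ consists of a signature for symbols, a signature for states, and constraints $\psi^0(q)$, $\psi^\Delta(q,a,q')$ and $\psi^F(q)$. It *accepts* $w_1\dots w_\ell$ if there are states $q_0,\dots,q_\ell$ that satisfy $\psi^0(q_0)$, every $\psi^\Delta(q_{t-1},w_t,q_t)$, and $\psi^F(q_\ell)$.

We speak of *$\delta$-runs* and *$\delta$-acceptance* when each of these conditions is only required to be $\delta$-satisfied.

### 4.1 Automata for Formulas

Faella and Parlato [13, Section 5] construct a deterministic SDWA $\mathcal A_\varphi$ that accepts the models of $\varphi$. Each atom with lookahead $n$ is replaced by $X^np$ for a fresh proposition $p$, and the resulting LTLf formula is turned into a finite automaton. A state of $\mathcal A_\varphi$ holds a state of that automaton and a buffer with the last $N$ symbols, where $N$ is the maximal lookahead. A transition evaluates the atoms on the buffer and the input, passes their truth values to the finite automaton, and shifts the buffer. Truth values that involve the initial contents of the buffer do not affect acceptance.

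**Lemma 1.** *Given $\varphi$ and $\delta$, one can compute $\delta_1\le\delta$ with the following property. If an initial $\delta_1$-run of $\mathcal A_\varphi$ on $w$ ends in a final state, then $w$ is a $\delta$-model of $\varphi$. If it ends in a non-final state, then $w$ is a $\delta$-model of $\neg\varphi$.*

*Proof.* Put $\kappa=(1+\delta_1)/(1-\delta_1)$. A buffered value has been copied at most $N$ times, so it is the true value times a factor in $[\kappa^{-N},\kappa^N]$. Move this factor into the coefficient. For small $\delta_1$, a $\delta_1$-variant evaluated on the buffer is then a $\delta$-variant evaluated on $w$. ∎

### 4.2 Solving the Emptiness Problem up to a Tolerance

The CHC system $\mathcal H_{\mathcal A}$ of [13] is
$$h(q)\leftarrow\psi^0(q),\qquad h(q')\leftarrow h(q)\wedge\psi^\Delta(q,a,q'),\qquad\mathit{false}\leftarrow h(q)\wedge\psi^F(q).$$
A formula *solves* it if substituting the formula for $h$ makes all three clauses valid. In that case $\mathcal A$ accepts no word. The following is our main result.

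**Theorem 2.** *Let $\mathcal A$ be an SDWA over linear integer and real arithmetic, and let $\delta$ be a tolerance.*

1. *One can compute either a word that $\mathcal A$ $\delta$-accepts or a monomial formula that solves $\mathcal H_{\mathcal A}$.*
2. *One can compute a monomial formula $\mathit{Live}(q)$ that holds in all states from which some word is accepted, and only in states from which some word is $\delta$-accepted.*

The nonlinear atoms cannot be avoided.

**Theorem 3.** *No linear constraint solves $\mathcal H_{\mathcal A}$ for $\mathcal A=\mathcal A_{\varphi_{\rm ex}}$.*

*Proof.* Suppose that $h$ does. For some $K\ge1$, each linear atom of $h$ has a constant truth value on the buffers $(x,y)$ with $x\ge K$ and $y\ge Kx$. For large $m$, the state reached on $(1,1),(2,8),\dots,(2^m,8^m)$ has such a buffer and satisfies $h$. It still satisfies $h$ if we replace its buffer by $(2^j,K2^j)$, where $2^j\ge2K$. From there, $j$ *down* steps lead to $(1,K2^{-j})$. The finite automaton has then seen the initial condition, $m$ *up* steps, $j$ *down* steps and the goal. So a final state satisfies $h$, a contradiction. ∎

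## 5 The Reachability Construction

We prove Theorem 2 in three steps:

1. Take logarithms, which turns the automaton into a system of difference constraints.
2. Track shortest paths in its constraint graph, which gives a system whose registers are only copied, incremented and compared.
3. Approximate the reachability relation of systems of the latter kind.

### 5.1 Transforming to Difference Systems

A *difference constraint* has the form $t-t'\le\gamma$, where $\gamma$ is rational and $t,t'$ are distinct, each being a variable or $0$.

Fix a rational base $b>1$. We *describe* a valuation $z$ by two items. Its *discrete part* lists the finite values and the signs of the numeric values. Its *log vector* has entries $\xi_i=\log_b|z_i|$, with $\xi_i=0$ if $z_i=0$.

Conversely, a discrete part and an arbitrary real vector $\xi$ *decode* to a valuation. A nonzero real variable gets absolute value $b^{\xi_i}$. A nonzero integer variable gets as absolute value the positive integer whose logarithm is nearest to $\xi_i$, the smaller one in case of a tie. Decoding the description of a valuation returns that valuation.

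A *cell* is a discrete part together with finitely many difference constraints on $\xi$.

**Lemma 2.** *Given $\delta$ and finitely many constraints, one can compute $b$ and a finite set of cells for each constraint $\psi$ such that:*

1. *the description of every solution of $\psi$ lies in one of the cells;*
2. *if $\xi$ satisfies the constraints of one of the cells with all constants increased by $1$, then its decoding $\delta$-satisfies $\psi$.*

*Proof.* Put $z_0=1$ and $\xi_0=0$. Choose $\eta>0$ such that $\eta\sum_i|a_i|\le\delta|a_j|$ for every atom and each of its nonzero coefficients $a_j$. Choose $b$ with $b^6-1\le\eta$. Then choose an integer $K>5$ such that $b^{5-K}\le\eta$ and every real number $\ge K-1$ is within $2$ of the logarithm of a positive integer.

Consider the cells that confine each difference $\xi_i-\xi_j$ to one of the intervals $(-\infty,-K]$, $[K,\infty)$, or $[l,l+1]$ with integer $-K\le l<K$. In terms of $z$, each such cell is a linear constraint. We can therefore select those that contain a solution of $\psi$, and claim 1 follows.

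For claim 2, let $z$ be a solution in the cell and let $z'$ be the decoding of $\xi$. Rounding to integers moves a logarithm by at most $2$.

Fix an atom with left-hand side $f$. If all its summands vanish at $z$, they vanish at $z'$ too. Otherwise choose $j$ with $a_j\ne0$ and $|z_j|$ maximal. For each $i$ with $a_iz_i\neq0$, the ratios $|z_i/z_j|\le1$ and $|z'_i/z'_j|$ are either within a factor $b^6$ of each other or both at most $b^{5-K}$. They thus differ by at most $\eta$. Since $z$ and $z'$ have the same signs,
$$\left|\frac{f(z')}{|z'_j|}-\frac{f(z)}{|z_j|}\right|\le\eta\sum_i|a_i|\le\delta|a_j|.$$
Changing $a_j$ alone therefore gives a $\delta$-variant whose sign at $z'$ is the sign of $f$ at $z$. Do this for every atom. ∎

A *difference system* has configurations $(s,\xi)$, where $s$ ranges over a finite set of control states and $\xi\in\mathbb R^m$. It has finitely many transitions $(s,\Gamma,s')$, where $\Gamma$ is a finite set of difference constraints on the old and new vectors $\xi,\xi'$. In an *$\varepsilon$-run*, every constant is increased by $\varepsilon$.

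**Theorem 4.** *Given a difference system and a rational $\varepsilon>0$, one can compute a reflexive semilinear relation $R$ on configurations such that:*

1. *if $R(c,c')$ and there is an exact step from $c'$ to $c''$, then $R(c,c'')$;*
2. *if $R(c,c')$, then there is an $\varepsilon$-run from $c$ to $c'$.*

*Proof of Theorem 2 from Theorem 4.* Apply Lemma 2 to $\psi^0,\psi^\Delta,\psi^F$. Build a difference system whose configurations hold a discrete part and a log vector for a state of $\mathcal A$ and for the last symbol read. Each cell of $\psi^\Delta$ gives transitions that ignore the old symbol. The cells of $\psi^0$ give transitions out of a new control state *start*, and those of $\psi^F$ give transitions into a new control state *accept*.

Steps of $\mathcal A$ give exact steps of this system. Decoding acts on each coordinate separately, so $1$-runs decode to $\delta$-runs. Compute $R$ for $\varepsilon=1$.

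If $R$ leads from *start* to *accept*, then some word is $\delta$-accepted. We find one by solving unrollings of increasing length. Otherwise let $h(q)$ say that $R$ leads from *start* to a configuration whose state part describes $q$. Reflexivity and property 1 give all three clauses of $\mathcal H_{\mathcal A}$.

Let $\mathit{Live}(q)$ say that $R$ leads from a configuration whose state part describes $q$ to *accept*. It has the required properties by Theorem 4.

For each discrete part, both formulas are semilinear in the log vector. Clearing denominators and exponentiating turns them into monomial formulas. ∎

### 5.2 Drift Systems

**Definition 3.** A *drift system* $S$ with $d$ real registers and $k$ *groups* has finitely many states and transitions. Each state partitions $[d]$ into groups numbered $1,\dots,k$ and selects an *anchor* in each group. A transition from $s$ to $s'$ consists of:

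- a map $\sigma:[d]\to[d]$ that, for every $j$, sends group $j$ of $s'$ into group $j$ of $s$, and anchor to anchor;
- a *guard*, which is a conjunction of inequalities $x_i-x_{i'}\le\gamma$ with $\gamma$ rational and $i,i'$ in the same group of $s$;
- nonempty compact intervals $I_0\subset(1,2)$ and $I_1,\dots,I_d$ with rational endpoints.

A step from $(s,x)$ to $(s',x')$ requires that $x$ satisfy the guard and that $x'_i-x_{\sigma(i)}\in I_i$ for all $i\in[d]$. The step has a *duration*, chosen in $I_0$.

The system $S^\varepsilon$ extends every interval by $\varepsilon$ at both ends. We use it only for $\varepsilon$ so small that durations stay in $(1,2)$.

The *offset* of a register is its value minus that of its anchor. The *shape* $c$ of a configuration consists of its state and its offsets, and $\|c\|$ is the largest absolute offset. The *effect* of a run is the vector $D=(D_0,\dots,D_k)$, where $D_0$ is the total duration and $D_j$ is the displacement of anchor $j$.

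Let $\mathrm{Run}(S)$ be the set of triples $(c,c',D)$ such that some run leads from shape $c$ to shape $c'$ with effect $D$. Let $\mathrm{Step}(S)$ and $\mathrm{Id}$ be the corresponding sets for runs of one step and of no steps. The composition $X;Y$ of two sets of triples composes the relations and adds the effects. Translating all the registers of a group preserves runs, so $\mathrm{Run}(S)$ is closed under composition. We say that $T$ *closes* $X$ if $\mathrm{Id}\subseteq T$ and $T;X\subseteq T$.

**Theorem 5.** *Given a drift system $S$ and a rational $\varepsilon>0$ for which $S^\varepsilon$ is defined, one can compute a semilinear $T\subseteq\mathrm{Run}(S^\varepsilon)$ that closes $\mathrm{Step}(S)$.*

The proof, in Appendix A, is by downward induction on $k$. As long as a wide gap divides a group, its two parts behave as separate groups, and the induction hypothesis applies. We cut a run into pieces, each ending when no such gap remains. With drift, the start of a piece influences its end only through finite information and the approximate duration of the piece. A sequence of pieces is thus governed by a single unbounded parameter, and can be analyzed directly.

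### 5.3 Proof of Theorem 4

Let $P=\{-1,0,1\}^m$. A *profile* is a map $y:P\to\mathbb R\cup\{\infty\}$ with $y(0)=0$. A vector $\xi$ has the profile $\iota(\xi):p\mapsto p\cdot\xi$.

For a transition with constraints $\Gamma$, let $M_\Gamma(p,p')$ be the least sum of the constants in a subset of $\Gamma$ whose left-hand sides add up to $p'\cdot\xi'-p\cdot\xi$. It is $\infty$ if there is no such subset. The transition is *enabled* at $y$ if $y(p)+M_\Gamma(p,0)\ge0$ for all $p$. It then produces the profile
$$y'(p')=\min_p\big(y(p)+M_\Gamma(p,p')\big)\qquad(p'\ne0).$$

This defines a drift system $S$ with registers $P$, one group and anchor $0$. A state records the control state and which entries are finite, and the finite entries are the offsets. A transition guesses a minimizer $\sigma(p')$ for each finite entry $p'\neq0$ and adds $M_\Gamma(\sigma(p'),p')$. Its guard checks the guesses and the enabling condition. The anchor and the unused registers copy the anchor, and every duration is $3/2$. Each step of $S^\eta$ satisfies
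$$y'(p')\le y(p)+M_\Gamma(p,p')+2\eta\qquad\text{for all }p,p'.\tag{1}$$

Take $T$ from Theorem 5 for a small $\eta\le\varepsilon/2$. Let $R((s,\xi),(s',\xi'))$ say that $T$ leads from $(s,\iota(\xi))$ to some $(s',y')$ with $y'\ge\iota(\xi')$. This relation is reflexive and semilinear.

If $(\xi',\xi'')$ satisfies $\Gamma$, then $p'\cdot\xi''\le p\cdot\xi'+M_\Gamma(p,p')$ for all $p,p'$. So the transition is enabled at every $y'\ge\iota(\xi')$ and produces a profile $y''\ge\iota(\xi'')$. This proves property 1.

For property 2, take a run of $S^\eta$ with profiles $y^0=\iota(\xi^0),y^1,\dots,y^\ell$, where $y^\ell\ge\iota(\xi^\ell)$. Let its transitions have constraints $\Gamma_1,\dots,\Gamma_\ell$. If the run is empty, its two end vectors coincide, because $P=-P$. Otherwise we must find $\xi^1,\dots,\xi^{\ell-1}$ that satisfy all the $\Gamma_t$ with slack $2\eta$.

Form the usual constraint graph, with one vertex for each unknown and a single vertex $\star$ for all the known quantities. The constraints are solvable if no simple cycle has negative weight.

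Consider a simple cycle. Each unknown on it occurs twice, with opposite signs, and so does $\star$ if present. Hence there are $p_0,\dots,p_\ell\in P$ such that the left-hand sides taken from $\Gamma_t$ add up to $p_t\cdot\xi^t-p_{t-1}\cdot\xi^{t-1}$. Let $t_1$ and $t_2$ be the first and last steps used, and put $n=t_2-t_1+1$. Then $p_{t_1-1}=0$ unless $t_1=1$, and $p_{t_2}=0$ unless $t_2=\ell$. By (1), the original constants on the cycle add up to at least
$$y^{t_2}(p_{t_2})-y^{t_1-1}(p_{t_1-1})-2\eta n\ \ge\ p_\ell\cdot\xi^\ell-p_0\cdot\xi^0-2\eta n.$$
The cycle visits $\star$ at most once, and two edges that share an unknown belong to equal or adjacent steps. So the cycle has at least $n$ edges and gains slack at least $2\eta n$. Its weight is therefore nonnegative. ∎

## 6 Applications

All formulas and automata in this section are over linear integer and real arithmetic. The tolerance $\delta_1$ is the one from Lemma 1.

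### 6.1 Satisfiability

Call a formula *robust* if it has a model, or has no $\delta$-model for some $\delta>0$.

**Theorem 6.** *Given $\varphi$ and $\delta$, one can compute either a $\delta$-model of $\varphi$ or a monomial solution of $\mathcal H_{\mathcal A_\varphi}$. Moreover, there is a procedure for exact satisfiability that never errs and terminates on every robust formula.*

*Proof.* For the first claim, apply Theorem 2 to $\mathcal A_\varphi$ and $\delta_1$. For the second, do so for $\delta=1/2,1/4,\dots$ until a CHC solution appears, and search for an exact model in parallel. ∎

### 6.2 Model Checking

As in [13], we ask whether a system, given as an SDWA, has a trace that satisfies a formula.

**Theorem 7.** *Given an SDWA $\mathcal M$, a formula $\varphi$ and $\delta$, one can compute either a $\delta$-model of $\varphi$ that $\mathcal M$ $\delta$-accepts, or a monomial CHC solution proving that $\mathcal M$ accepts no model of $\varphi$.*

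*Proof.* Form the product of $\mathcal M$ and $\mathcal A_\varphi$ by conjoining their constraints. Its $\delta_1$-runs project to $\delta_1$-runs of both factors. Apply Theorem 2 and Lemma 1. ∎

### 6.3 Runtime Monitoring

A trace *permanently satisfies* $\varphi$ (PS) if it and all its extensions are models. It *permanently violates* $\varphi$ (PV) if none of them is a model. The verdicts CS and CV report only current satisfaction and current violation.

**Theorem 8.** *Given $\varphi$ and $\delta$, one can compute a monitor that uses a bounded number of arithmetic operations and comparisons per symbol, and has the following properties.*

1. *It reports current satisfaction exactly, and its verdicts PS and PV are always correct.*
2. *It answers CV only if some extension of the trace is a $\delta$-model of $\varphi$. It answers CS only if some extension is a $\delta$-model of $\neg\varphi$.*

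*Proof.* Using Theorem 2 with tolerance $\delta_1$, compute $\mathit{Live}$ for $\mathcal A_\varphi$, and $\mathit{Live}'$ for $\mathcal A_\varphi$ with its final states complemented. The monitor maintains the exact state $q$ of $\mathcal A_\varphi$. If $q$ is final, it answers CS when $\mathit{Live}'(q)$ holds and PS otherwise. If $q$ is not final, it answers CV when $\mathit{Live}(q)$ holds and PV otherwise. Both properties follow from Theorem 2 and Lemma 1. ∎

### 6.4 Infinite Words

We use a theorem of Bergsträßer et al. [2]. Given a semilinear binary relation $Q$, it is decidable whether there are pairwise distinct $c_1,c_2,\dots$ with $Q(c_i,c_j)$ for all $i<j$.

**Theorem 9.** *The $\delta$-satisfiability problem is also solvable over infinite data words.*

*Proof.* In $\mathcal A_\varphi$, replace the finite automaton by a Büchi automaton for the propositional formula. The argument of Lemma 1 still applies to accepting runs. Construct the difference system and $R$ as in the proof of Theorem 2, for tolerance $\delta_1$. Acceptance depends only on control states.

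Let $Q(c,c')$ say that $c$ and $c'$ are accepting, that $R$ leads from *start* to $c$, and that one exact step followed by $R$ leads from $c$ to $c'$. A model yields an infinite sequence with $Q(c_i,c_j)$ for all $i<j$. Conversely, such a sequence yields an accepting infinite $1$-run, and hence a $\delta$-model. Such a sequence exists exactly when $Q(c,c)$ holds for some $c$, or there is one with pairwise distinct members. Both conditions are decidable. ∎

## 7 Related Work

**Data-aware logics.** Exact decision procedures are known for order and periodicity constraints [12, 14] and for formulas with finite memory [18]. Gianola et al. [19] extend anticipatory monitoring to richer theories. Those results give exact answers on fragments. Ours allow all quantifier-free linear formulas and give answers up to a tolerance. The automaton $\mathcal A_\varphi$, the system $\mathcal H_{\mathcal A}$ and the reductions of the three applications to emptiness are due to Faella and Parlato [13].

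**Robust verification.** The use of perturbations to avoid undecidability goes back to Fränzle [15] and to Asarin and Bouajjani [1]. It is developed in [4, 5, 27], and the form of Definition 1 follows Gao et al. [16]. These procedures rely on bounded domains. Negative results appear in [6, 20], and Theorem 1(a) is in the spirit of [6]. On unbounded domains, perturbed reachability has been studied for a single linear map without guards [10]. We know of no earlier decision procedure of this kind for arbitrary guarded linear updates on an unbounded domain.

**Weighted automata.** The closest technical predecessor is the approximate comparison of distance automata by Colcombet and Daviaud [8]. It was used in [9] to approximate the joint spectral radius of tropical matrices. We borrow from [8] the idea of keeping a few large factors explicit and averaging the rest. There the tolerance concerns the weight of a whole word. Theorem 4 must control constraint cycles of all lengths at once, each with slack proportional to its own length, and it also supplies an inductive relation. The profiles of Section 5.3 adapt the zigzag automata of Bozga et al. [7]. The passage to logarithms is a standard device of tropical geometry.

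**Invariants and CHCs.** CHC solving is surveyed in [3]. Leroux [22] proved that semilinear invariants are complete for vector addition systems. For general linear programs, Monniaux [24] proved that the existence of convex polyhedral invariants is undecidable. Theorem 2 gives a class of invariants that is complete for the linear SDWAs that remain empty under some relative tolerance.

## 8 Conclusions

For LTLf modulo linear arithmetic, every formula that is unsatisfiable within some relative tolerance has a computable monomial CHC solution. This makes satisfiability, model checking and monitoring solvable up to any such tolerance, with unbounded data and unbounded time.

**Future work.** The complexity of $\delta$-satisfiability is open. The solutions are linear in logarithmic coordinates, so it is natural to try existing linear CHC solvers on the difference systems of Section 5.1. For the extension to calls and returns proposed in [13], Theorem 1(c) indicates an obstacle, since a stack preserves values during a call.

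## Appendix A. Proof of Theorem 5

Fix $d$ and an integer $W\ge2$ that strictly bounds the absolute values of all guard constants and interval endpoints. Every system below has $d$ registers and obeys this bound. We always take $\varepsilon$ small enough for the relaxed systems to obey it too. A run of duration $n$ has between $n/2$ and $n$ steps, so its effect has norm at most $Wn$.

The factor hidden in $O(\varepsilon)$ is computable. It depends only on $d$, on $W$, and on the constant $C$ of the statement being proved, if there is one. In particular, it does not depend on objects chosen after $\varepsilon$. All numerical parameters are rational.

**Lemma 3.** *If $(c,c',D)\in\mathrm{Run}(S)$ and $|D'-D|\le\varepsilon D_0$, then $(c,c',D')\in\mathrm{Run}(S^{2\varepsilon})$.*

*Proof.* Spread $D'-D$ evenly over the steps, adding the same amount to all registers of a group. Offsets and guards are unaffected. ∎

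### A.1 Covers

A *family* has finitely many *modes* $\tau$. Each mode has a rational vector $v_\tau$ with $(v_\tau)_0=1$ and $|v_\tau|\le W+1$. A *vertex* is a pair $u=(\tau,n)$ with real $n\ge1$. Its *size* is $|u|=n$ and its *effect* is $e(u)=nv_\tau$. We write $tu$ for $(\tau,tn)$. We write $u\approx_\rho u'$ if the modes agree and the sizes differ by a factor of at most $\rho$. A family also has two semilinear relations, $\mathrm{In}$ and $\mathrm{Out}$, between shapes and vertices.

**Definition 4.** A family is *$\varepsilon$-sound*, with ratio $\rho>1$, if
$$\mathrm{In}(c,u),\quad\mathrm{Out}(c',u'),\quad u\approx_\rho u'\quad\Longrightarrow\quad(c,c',e(u))\in\mathrm{Run}(S^\varepsilon).$$
It is an *$\varepsilon$-cover* of a set $X$ of triples if, in addition, each $(c,c',D)\in X$ has a vertex $u$ with
$$|u|=D_0,\qquad\mathrm{In}(c,u),\qquad\mathrm{Out}(c',u),\qquad|D-e(u)|\le\varepsilon D_0.$$
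The set $X$ is *coverable* if an $\varepsilon$-cover and its ratio can be computed for every small $\varepsilon$.

Subsets and finite unions of coverable sets are coverable. The ratio may always be decreased.

The *graph* $E$ of a family has an edge $(u,u')$ if $\mathrm{Out}(c,u)$ and $\mathrm{In}(c,u')$ hold for some $c$. Let $E_r$ consist of the pairs $(u,u')$ such that $u\approx_r w$ and $u'\approx_r w'$ for some $(w,w')\in E$.

For each $\varepsilon$-sound family we fix $r>1$ with $r^7\le\rho$ and $r^3\le1+\varepsilon$. Let $\mathrm{In}^+(c,u)$ say that $\mathrm{In}(c,w)$ holds for some $w\approx_{r^3}u$, and define $\mathrm{Out}^+$ likewise. By Lemma 3, this *thickened family* is $O(\varepsilon)$-sound with ratio $r$. Concatenating runs shows that, for every $E_{r^3}$-path $u_0\dots u_l$,
$$\mathrm{In}^+(c,u_0),\quad\mathrm{Out}^+(c',u_l)\quad\Longrightarrow\quad\Big(c,c',\sum_{i=0}^le(u_i)\Big)\in\mathrm{Run}(S^{O(\varepsilon)}).\tag{2}$$

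A *homogeneous graph* is specified by finitely many nondegenerate intervals for each pair of modes. The intervals are closed in $(0,\infty)$ and have rational or infinite endpoints. A pair $(u,u')$ is an edge if $|u'|/|u|$ lies in one of the intervals for its modes. In a homogeneous graph we allow all positive sizes, so its edges are invariant under scaling.

**Lemma 4.** *One can compute $K_0\ge1$ and a homogeneous graph $H$ such that $E\subseteq H\subseteq E_r$ on pairs whose sizes are both at least $K_0$.*

*Proof.* Fix two modes, and write $E$ as a Boolean combination of linear inequalities in the sizes $n,n'$. When both sizes are large, each inequality either has a constant truth value or compares $n'$ with a line $an+b$, where $a>0$. For large $n$ these lines do not cross. So, for large sizes, $E$ is a finite union of bands. Each band is a line or a region delimited by consecutive lines, possibly with no upper or no lower line.

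Choose $t>1$ with $t^2<r$. To a band with bounding slopes $0\le a\le a'\le\infty$, assign the interval $[a/t,a't]\cap(0,\infty)$. For large $n$, every point of the band has its ratio in this interval. Conversely, a point with large coordinates and such a ratio can be moved into the band by changing $n'$ by a factor of at most $r$. ∎

The next lemma extends a cover from one part of a run to the whole run. The part must have either bounded duration or a fixed share of the total duration.

**Lemma 5.** *Take an $\varepsilon$-sound family, a semilinear $T\subseteq\mathrm{Run}(S^\varepsilon)$, and $K,\theta>0$. Let $X$ consist of the triples $(c,c',D)$ with $D_0\ge1$ for which there are $u,c_1,c_2,D^1,D^2$ such that*
$$(c,c_1,D^1)\in T,\qquad\mathrm{In}(c_1,u),\qquad\mathrm{Out}(c_2,u),\qquad(c_2,c',D^2)\in T,$$
$$|D-D^1-e(u)-D^2|\le\varepsilon D_0,\qquad\text{and}\qquad |u|\le K\ \text{ or }\ |u|\ge\theta D_0.$$
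*Then an $O(\varepsilon)$-cover of $X$ can be computed.*

*Proof.* Call a tuple of all these objects a *witness*. The witnesses form a semilinear set on which $(D,D^1,D^2,|u|)/D_0$ is bounded. Choose $\rho'>1$ with $\rho'^2\le\rho$ and $\rho'\le1+\varepsilon$. Partition the witnesses into finitely many semilinear classes such that, within each class:

- the mode of $u$ is constant;
- $(D,D^1,D^2)/D_0$ varies by at most $\varepsilon$;
- either $|u|$ or $|u|/D_0$ varies by a factor of at most $\rho'$.

The last requirement can be met because $1\le|u|\le K$ or $|u|/D_0\ge\theta$.

The nonempty classes are the new modes. The vector $v$ of a class is $D/D_0$ for a rational member. The new $\mathrm{In}$ and $\mathrm{Out}$ are the projections of the class to $(c,D_0)$ and $(c',D_0)$. This family has the covering property.

For soundness, take two witnesses in one class whose values of $D_0$ differ by a factor of at most $\rho'$. Their vertices are $\approx_\rho$-related. The old family therefore connects $c_1$ of the first witness to $c_2$ of the second. Add the prefix of the first witness and the suffix of the second. The total effect is within $O(\varepsilon)D_0$ of $D_0v$, and Lemma 3 makes it exact. ∎

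### A.2 Iterating a Covered Set

**Lemma 6.** *From an $\varepsilon$-cover of $X$, one can compute a semilinear $T\subseteq\mathrm{Run}(S^{O(\varepsilon)})$ that closes $X$.*

*Proof.* We first work in the graph of the cover. The effect of a path is the sum of $e(u)$ over all its vertices except the first. An edge thus gives a triple $(u,u',e(u'))$. Call a set of triples $(u,u',D)$ *$\eta$-faithful* if, for each member, $D_0\ge0$ and some $E_{r^3}$-path from $u$ to $u'$ has effect within $\eta D_0$ of $D$. This property is preserved by union and composition.

Take $H$ and $K_0$ from Lemma 4. Widen every interval by a factor $r$ at both ends to obtain $H'$. Then $H'\subseteq E_{r^2}$ on sizes at least $rK_0$. Regard the intervals of $H$ as the edges of a finite multigraph on the modes. The *interval of a walk* is the product of the intervals along it. It is the set of size ratios realized along that walk. In Steps 1 and 2, $\kappa$ denotes computable constants that may depend on the cover and on $\varepsilon$.

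*Step 1: a coarse relation for one component.* Let $\Sigma$ be a strongly connected component of the multigraph. All paths in this step have their modes in $\Sigma$. For a large enough $K\ge rK_0$, we construct a semilinear $T^\flat$ on the vertices of size at least $K$ with modes in $\Sigma$. It closes the $H$-edges between these vertices. Each of its triples has $D_0\ge0$ and is matched by an $E_{r^3}$-path with error at most
$$\varepsilon D_0+\kappa(|u|+|u'|).\tag{3}$$
If $\Sigma$ has no edge, take the identity.

A *potential* for a rational vector $\lambda$ is a function $f(\tau,n)=f_\tau n$ such that $\lambda\cdot e(u')\le f(u')-f(u)$ on all $H$-edges in $\Sigma$. This condition is a finite system of rational linear inequalities in the $f_\tau$. So if a potential exists, a rational one can be computed. There are three cases.

*(i) The interval of every simple cycle has lower endpoint greater than $1$.* The lower endpoint of a walk then grows exponentially with its length. Between any two modes, the set of realized ratios contains a ray, because the intervals obtained by repeating a cycle eventually overlap. Only finitely many walks realize ratios below that ray. Hence $H$-reachability within $\Sigma$ is effectively semilinear.

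The supremum of the durations of the paths that end in $u$ is finite, since it is bounded by a geometric series. It is a potential for $(1,0,\dots,0)$. Take a rational potential $f$ for this vector. Let $T^\flat(u,u',D)$ say that $u'$ is $H$-reachable from $u$ and
$$0\le D_0\le f(u')-f(u),\qquad|D|\le(W+1)D_0.$$
This relation closes the edges. Both $D$ and the effect of any $H$-path from $u$ to $u'$ have norm at most $\kappa(|u|+|u'|)$. Such a path stays above size $|u|/\kappa$, so it is an $E_r$-path when $K$ is large. This gives (3).

*(ii) The interval of every simple cycle has upper endpoint less than $1$.* This case is symmetric. A potential is given by minus the supremum of the durations of the paths that start in $u$. Paths stay above size $|u'|/\kappa$.

*(iii) Neither condition holds.* In $H'$, one cycle then realizes a nondegenerate compact interval of ratios above $1$, and one realizes such an interval below $1$. Repeating them realizes every sufficiently large and every sufficiently small ratio.

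It follows that any $u$ can be *connected* to any $u'$ by an $H'$-path of duration at most $\kappa(|u|+|u'|)$ whose sizes are at least $\min(|u|,|u'|)/\kappa$. Walk to the first cycle and rise to a fixed large multiple of $\max(|u|,|u'|)$. Then walk to the second cycle, descend by the required ratio, and walk to $u'$. Choose $K$ so that connections between sizes at least $K$ stay above $rK_0$.

Let $Z$ be the closed convex hull of the vectors $D/D_0$, where $D$ ranges over the effects of nonempty closed $H'$-paths. It is compact. Choose a rational polytope $Z'\supseteq Z$ in the hyperplane $D_0=1$, and finitely many closed paths, such that every point of $Z'$ is within $\varepsilon$ of the convex hull of their normalized effects. These paths can be taken with rational sizes, and scaled so that all sizes exceed $K$. Write the cone over $Z'$ as $\{D:\lambda\cdot D\le0\text{ for all }\lambda\in\Lambda\}$, with $\Lambda$ finite and rational.

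Every $\lambda\in\Lambda$ has a potential. To see this, fix a mode $\tau_0\in\Sigma$ and put
$$f(u)=\limsup_{t\to0}\ \sup\{\lambda\cdot D: D\text{ is the effect of an }H'\text{-path from }(\tau_0,t)\text{ to }u\}.$$
A connection to $u$ bounds this from below. It is bounded from above because a connection back to $(\tau_0,t)$ closes the path, and $\lambda$ is nonpositive on closed paths. The function $f$ is homogeneous by scaling, and it satisfies the edge inequalities by extension of paths.

We can find $Z'$, the closed paths and rational potentials $f_\lambda$ by enumeration. The only conditions to be checked are the approximation property and the potential inequalities, and both are decidable.

Let $T^\flat(u,u',D)$ say that $D_0\ge0$ and $\lambda\cdot D\le f_\lambda(u')-f_\lambda(u)$ for all $\lambda\in\Lambda$. This relation closes the edges. By Hoffman's bound [21], the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities. So $D$ is within $\kappa(|u|+|u'|)$ of the cone. It is then within a bound of the form (3) of a nonnegative combination of the effects of the chosen closed paths. Round the coefficients down. Starting from $u$, connect to each closed path in turn, repeat it that many times, and finally connect to $u'$. This gives (3).

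*Step 2: removing the boundary error.* Use one $K$ for all components, and call a vertex *large* if its size is at least $K$. Let $G$ be the set of triples of the $E$-edges between large vertices with modes in $\Sigma$. Choose an integer $J\ge2\kappa/\varepsilon$. Let $T_\Sigma$ consist of $G^{\le J}$ and of those triples $(u,u',D)$ in
$$G^{\le J};\,T^\flat;\,G^{\le J}$$
whose middle factor has both endpoints of size at most $D_0/J$. By (3), $T_\Sigma$ is $2\varepsilon$-faithful.

It also closes $G$. Appending an edge increases $D_0$, so the size conditions persist. Suppose that the final explicit part reaches length $J+1$. Then one of its vertices other than the first has size at most $D_0/J$. Absorb the edges up to that vertex into $T^\flat$. If there was no middle factor, insert an identity factor at that vertex instead.

Now compose the relations $T_\Sigma$ and the edges between components along the finitely many chains of components. The union is a $2\varepsilon$-faithful relation that closes all $E$-edges between large vertices.

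*Step 3: small vertices.* Divide $[1,K)$ into finitely many half-open intervals of ratio at most $r$. Let $\bar u$ be $u$ with its size rounded down to the left endpoint of its interval, and let $\bar u=u$ for large $u$. The graph $\bar E=\{(\bar u,\bar u'):(u,u')\in E\}$ is contained in $E_r$ and has finitely many small vertices. We add them one at a time.

Suppose that $T_0$ closes the edges within a set $V$, and let $w\notin V$ be small. Let $\mathit{Enter}$, $\mathit{Leave}$ and $\mathit{Loop}$ be the edges from $V$ to $w$, from $w$ to $V$, and from $w$ to itself. Let $Y$ be the set of effects in $\mathit{Loop}\cup(\mathit{Leave};T_0;\mathit{Enter})$. Its members have $D_0\ge1$, and $D/D_0$ is bounded on it.

Let $Y^\circ$ consist of the sums of at most $J'$ members of $Y$, together with the points of the convex cone generated by $Y$ that have $D_0\ge J'$. That cone is semilinear, by Carathéodory's theorem and homogenization of the inequalities that define $Y$. We have $0\in Y^\circ$ and $Y^\circ+Y\subseteq Y^\circ$. Viewing $Y^\circ$ as a set of loops at $w$, the relation
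$$T_0\ \cup\ \big((\mathrm{Id}_w\cup T_0;\mathit{Enter});\,Y^\circ;\,(\mathrm{Id}_w\cup\mathit{Leave};T_0)\big)$$
closes the edges within $V\cup\{w\}$.

Given $\eta>0$, choose finitely many members of $Y$ whose normalizations are $\eta/2$-dense among those of $Y$. Rounding coefficients shows that, for a computable $J'$, each $D\in Y^\circ$ is within $\eta D_0$ of a sum of members of $Y$. So each added vertex costs arbitrarily little faithfulness. We obtain a $3\varepsilon$-faithful semilinear $\bar T$ that closes $\bar E$.

*Step 4: returning to shapes.* Let $T$ consist of $\mathrm{Id}$ and the triples $(c,c',D)$ for which there are $u,u',D'$ with
$$\mathrm{In}(c,u),\quad\mathrm{Out}(c',u'),\quad(\bar u,\bar u',D')\in\bar T,\quad|D-F|\le(W+3)\varepsilon F_0,$$
where $F=e(\bar u)+D'$. By (2) and Lemma 3, $T\subseteq\mathrm{Run}(S^{O(\varepsilon)})$.

If $(c',c'',D'')\in X$ is covered by $u''$, then $|D''-e(\bar u'')|\le(W+3)\varepsilon|\bar u''|$. This gives $X\subseteq T$. If also $\mathrm{Out}(c',u')$, then $(u',u'')\in E$. Since $\bar T$ closes $\bar E$ and the error bounds add up, $T;X\subseteq T$. ∎

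### A.3 Splitting a Group

Let $S$ have $k<d$ groups, and let $j\in[k]$. The *split system* $S_{j,+}$ has states $(s,U,i)$, where $U$ is a subset of group $j$ of $s$ that avoids its anchor, and $i\in U$. The set $U$ becomes group $k+1$, with anchor $i$, and is treated as lying far above the rest of group $j$.

A transition of $S$ gives a transition from $(s,U,i)$ to $(s',U',i')$ if $U'=\sigma^{-1}(U)$, $\sigma(i')=i$, and its guard has no conjunct $x_l-x_{l'}\le\gamma$ with $l\in U$ and $l'\notin U$. Conjuncts with $l\notin U$ and $l'\in U$ are deleted. The *gap* of a configuration is the least value in $U$ minus the greatest value in the rest of group $j$. The system $S_{j,-}$ and its gap are defined symmetrically, with $U$ below. Splitting commutes with relaxation.

A step decreases the gap by at most $2W$. So if a run of a split system has duration $n$ and initial gap at least $3Wn$, the deleted conjuncts hold along it, and it projects to a run of $S$. We call these projections, and the empty runs, *separated*. Prefixes of separated runs are separated. If $k=d$, only the empty runs are separated.

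A *$C$-piece* is a separated run followed by one step, such that the final shape $c'$ and the total duration $n$ satisfy $\|c'\|\le Cn$.

We prove two statements by downward induction on $k$.

- **(S$_k$)** Theorem 5 holds for systems with $k$ groups.
- **(P$_k$)** For every system with $k$ groups and every $C$, the triples of nonempty runs with $\|c\|\le CD_0$ form a coverable set.

**Lemma 7.** *Suppose that $k=d$ or that (P$_{k+1}$) holds. Then, for every system with $k$ groups and every $C$, the triples of $C$-pieces form a coverable set.*

*Proof.* We cover four sets in turn, each for an arbitrary $C$. Throughout, $n$ is the duration and $c$ the initial shape.

*(a) Single steps with $\|c\|\le2C$.* Their triples form a bounded semilinear set. Classify the steps by their transition and by a grid of mesh $\varepsilon$ on $(c,c',D)$. As in Lemma 5, take the classes as modes and their projections as $\mathrm{In}$ and $\mathrm{Out}$. Every initial shape in a class satisfies the guard. Changing the increments by $O(\varepsilon)$ leads from it to any final shape of the class, with the prescribed effect.

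*(b) Nonempty separated runs with $\|c\|\le Cn$.* Fix a split system $\hat S$. A shape $\hat c$ of $\hat S$, together with the difference $g$ between anchors $k+1$ and $j$, determines a shape of $S$ and a gap. For the runs in question, $\|\hat c\|\le2Cn$ and $|g|\le Cn$ at the start. By (P$_{k+1}$), take an $\varepsilon$-cover of the runs of $\hat S$ with $\|\hat c\|\le2Cn$, with ratio at most $1+\varepsilon$.

The new modes are the pairs $(\tau,\beta)$, where $\tau$ is an old mode and $\beta$ lies in a finite grid of mesh $\varepsilon$ in $[-C,C]$. The new vector is $v_\tau$ without its last coordinate. Put $\beta'=\beta+(v_\tau)_{k+1}-(v_\tau)_j$. At size $n$:

- the new $\mathrm{In}$ holds for the shapes determined by some $(\hat c,g)$ such that $\hat c$ satisfies the old $\mathrm{In}$, $|g-\beta n|\le\varepsilon n$, and the gap is at least $3Wn$;
- the new $\mathrm{Out}$ holds for the shapes determined by some $(\hat c',g')$ such that $\hat c'$ satisfies the old $\mathrm{Out}$ and $|g'-\beta'n|\le3\varepsilon n$.

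A run of $\hat S$ with effect $\hat D$ has $g'=g+\hat D_{k+1}-\hat D_j$, which gives the covering property. For soundness, the old cover supplies a run from $\hat c$ to $\hat c'$ with effect $nv_\tau$. Reaching the prescribed $g'$ requires changing the last coordinate of this effect by $O(\varepsilon)n$, which Lemma 3 allows. By the gap condition, the resulting run projects to $S^{O(\varepsilon)}$.

*(c) Separated runs followed by one step, with $\|c\|\le Cn$.* If the separated part is empty, use (a). Otherwise it has duration at least $n/3$. Cover it by (b) with constant $3C$, and apply Lemma 5 with $T=\mathrm{Id}\cup\mathrm{Step}(S)$ and $\theta=1/3$.

*(d) $C$-pieces.* The initial shape may now have large offsets, and we show that their exact values do not matter. Let $c{\downarrow}L$ be obtained by shrinking to $L$ every distance greater than $L$ between consecutive values of a group. This is a semilinear function of $(c,L)$, and $\|c{\downarrow}L\|\le dL$. We claim that, in $S$ and in its relaxations,
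$$(c,c',D)\in\mathrm{Run}\iff(c{\downarrow}L,c',D)\in\mathrm{Run}\qquad\text{if }D_0\ge1\text{ and }L\ge\|c'\|+3WD_0.\tag{4}$$

Given a run from one of the two shapes, use the same transitions and increments from the other. Trace two registers of a group back to the start through the maps $\sigma$. If no shrunken distance lies between their ancestors, their difference is the same in both runs. Otherwise it has the same sign in both runs, and absolute value at least $L-2WD_0\ge\|c'\|+W$. So the guards agree. The second case cannot apply to a final register and its anchor, so the final shapes agree too. This proves (4). The same replay turns pieces into pieces, since a gap that is shrunk remains at least $3WD_0$.

Put $L(n)=(2C+3W)n$. By (c), the $C$-pieces with $\|c\|\le dL(n)$ have an $\varepsilon$-cover, and we take its ratio to be at most $2$. Restrict $\mathrm{Out}(c',u)$ to $\|c'\|\le C|u|$, and replace $\mathrm{In}(c,u)$ by $\mathrm{In}(c{\downarrow}L(|u|),u)$. The two directions of (4) give the covering property and soundness. ∎

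### A.4 The Induction

Let $S$ have $k$ groups. If $k<d$, assume (S$_{k+1}$) and (P$_{k+1}$). Put $C_0=5dW$.

**Cutting runs into pieces.** For each split system $\hat S$, take a semilinear $\hat T\subseteq\mathrm{Run}(\hat S^\varepsilon)$ that closes its steps. Write $y,y',y''$ for the offsets of shapes $c,c',c''$ of $S$. Let $\mathrm{Sep}_i(c,c',D)$ say that some split system has two configurations with the following properties:

- their projections have shapes $c$ and $c'$;
- their shapes in the split system, with duration $D_0$ and their anchor displacements, form a triple of $\hat T$, and the first $k$ displacements are $D_1,\dots,D_k$;
- anchor $k+1$ of the second configuration is $i$;
- the gap of the first configuration is at least $|y_{i_0}|/d$, where $i_0$ is its anchor $k+1$.

If $y_i\ne0$, then $\mathrm{Sep}_i(c,c,0)$ holds: split at the largest distance between consecutive values from register $i$ to its anchor.

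Let $\mathrm{Open}$ consist of $\mathrm{Id}$ and the triples with $D_0\ge0$ and $\|c'\|>C_0D_0$ that satisfy $\mathrm{Sep}_i$ for every $i$ with $|y'_i|>C_0D_0$. If $k=d$, then $\mathrm{Open}=\mathrm{Id}$. Let $\mathrm{Seg}$ consist of the triples $(c,c'',D)$ in $\mathrm{Open};\mathrm{Step}(S)$ with $\|c''\|\le C_0D_0$.

If $\mathrm{Sep}_i$ holds and $|y'_i|>C_0D_0$, then $|y_{i_0}|\ge|y'_i|-2WD_0\ge3dWD_0$. The initial gap is then at least $3WD_0$. So $\mathrm{Open}$ consists of triples of separated runs of $S^\varepsilon$, and $\mathrm{Seg}$ consists of triples of $C_0$-pieces of $S^\varepsilon$. We claim that
$$\mathrm{Open};\mathrm{Step}(S)\subseteq\mathrm{Open}\cup\mathrm{Seg}.\tag{5}$$

Extend a triple of $\mathrm{Open}$ of duration $n$ by a step to $c''$, for a total duration $n^+\ge n+1$. Suppose that $|y''_{i'}|>C_0n^+$, and put $i=\sigma(i')$. Then $|y'_i|>C_0n^+-2W>C_0n$, so $\mathrm{Sep}_i$ holds before the step. Its witness satisfies
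$$|y_{i_0}|>C_0n^+-2W(n+1)\ge3dWn^+.$$
The gap just before the step therefore exceeds $3Wn^+-2Wn\ge W$. Since the guard holds, it contains none of the conjuncts that are forbidden in the split system. The step lifts to that system with new anchor $i'$. As $\hat T$ closes its steps, $\mathrm{Sep}_{i'}$ holds afterwards. This proves (5).

**Proof of (S$_k$).** Lemma 7, applied to $S^\varepsilon$, gives a $2\varepsilon$-cover of $\mathrm{Seg}$ in $S$. Lemma 6 gives a semilinear $T'\subseteq\mathrm{Run}(S^{O(\varepsilon)})$ that closes $\mathrm{Seg}$. By (5), $T';\mathrm{Open}$ closes $\mathrm{Step}(S)$. It is contained in $\mathrm{Run}(S^{O(\varepsilon)})$, and $\varepsilon$ is arbitrary.

**Proof of (P$_k$).** Put $C_1=\max(C_0,2C+4W)$. By Lemma 7, take a $2\varepsilon$-cover in $S$ of the $C_1$-pieces of $S^\varepsilon$. Let $r$, $E$, $H$ and $K_0$ belong to this cover, and let $m$ be its number of modes. Put
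$$K=r^2K_0,\qquad\mu=\frac{mr^2}{r-1},$$
and choose $\theta\in(0,1/2]$ with $\mu\theta<1/2$ and $2\mu\theta r/(r-1)\le\varepsilon$.

Let $(c,c',D)$ be the triple of a nonempty run of $S$ with $\|c\|\le CN$, where $N=D_0$. We show that it has a decomposition as in Lemma 5 for the thickened family, with error $O(\varepsilon)N$ and with prefix and suffix in $\mathrm{Run}(S^{O(\varepsilon)})$. This suffices. Indeed, (S$_k$) applied to the relaxed system gives a semilinear $T\subseteq\mathrm{Run}(S^{O(\varepsilon)})$ that contains all these prefixes and suffixes. Lemma 5 then gives an $O(\varepsilon)$-cover.

By (5), the triple is a composition of triples of $\mathrm{Seg}$ followed by one triple of $\mathrm{Open}$. We have $\|c'\|\le(C+2W)N$. So if the last factor has duration at least $N/2$, it is a $C_1$-piece, and its covering vertex gives the decomposition.

Otherwise, the vertices that cover the $\mathrm{Seg}$ factors form an $E$-path $u_1\dots u_l$ of total size at least $N/2$. If some $u_i$ has size at most $K$ or at least $\theta N$, it gives the decomposition. Suppose then that all sizes lie strictly between $K$ and $\theta N$. We insert a short detour through a vertex of size at most $K$.

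The *level* of a vertex $u$ is its mode together with $\lfloor\log_r|u|\rfloor$. Vertices with distinct levels and sizes below $\theta N$ have total size at most $\mu\theta N<N/2$. So there are $i<i'$ such that $u_i$ and $u_{i'}$ have the same level, while the block $B=u_i\dots u_{i'-1}$ has distinct levels. Let $t\ge1$ be the least integer such that $r^{-t}B$ contains a vertex of size at most $K$. Immediately before $u_i$, insert
$$B,\ r^{-1}B,\ \dots,\ r^{-t}B,\ \dots,\ r^{-1}B.$$

All inserted sizes exceed $rK_0$. By Lemma 4 and the invariance of $H$ under scaling, the scaled copies of the edges of $u_i\dots u_{i'}$ lie in $E_r$. Each block is followed by a vertex that is $\approx_{r^2}$-related to its own copy of $u_{i'}$. So the new sequence is an $E_{r^3}$-path with the same endpoints.

The inserted vertices have total size at most $2\mu\theta Nr/(r-1)\le\varepsilon N$, so the effect changes by $O(\varepsilon)N$. Cut the new path at a vertex of size at most $K$, and apply (2) to the parts before and after it. Appending the $\mathrm{Open}$ factor to the suffix gives the required decomposition. This proves (P$_k$) and completes the proof of Theorem 5. ∎

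## Appendix B. Proof of Theorem 1

We reduce from the halting problem for two-counter machines started with zero counters [23].

**A program that tolerates noise.** The program has real variables $h_0,h_1,h_2$, all initially $2^L$. It represents the counter value $c_i$ by $h_i=4^{c_i}h_0$. One round simulates one machine instruction:

1. Double $h_0$.
2. For $i=1,2$, test $h_i\le h_0$. The ratio $h_i/h_0$ is $1/2$ if $c_i=0$, and at least $2$ otherwise.
3. Double $h_0$ three more times.
4. Double $h_i$ two, four or six times, according to whether $c_i$ is decremented, unchanged or incremented.

Call a run *noisy* if the initialization and each operation may add an error of at most $1$ to every variable, and each test may be evaluated with an additive error of at most $1$.

Suppose that every $\log_2h_i$ has so far stayed within $1/4$ of its exact value. Then the variables in round $t\ge0$ are at least $2^{L-1}16^t$, and for large $L$ the tests have their exact outcomes. The round adds $O(2^{-L}16^{-t})$ to the error in each logarithm. For a suitable absolute constant $L$, these errors sum to less than $1/4$. By induction, every noisy run follows the machine.

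The halting runs of a program are described by a formula $\mathit{init}\wedge(\mathit{step}\;U\;\mathit{halt})$, with a finite-valued field as the program counter. In each setting, we implement the program so that exact runs remain exact and perturbed runs are noisy runs. The formula then has a model if the machine halts, and no $\delta$-model otherwise.

**(a)** Use the program as it stands.

**(b)** Store $g_i=2^{h_i}$, so that doubling becomes squaring. For $\delta\le1/3$, the tolerance changes $g_i$ by a factor of at most $2$, and hence $h_i$ by at most $1$. The same bound applies to tests.

**(c)** Store $x_i=2^{g_i}$. Variables that are not assigned in a step are carried over by exact copies. To square $g_i$, execute

```
z := 1;  y := x_i
while y > 1:
    y := y/2;  w := x_i
    while w > 1:
        w := w/2;  z := 2z
x_i := z
```

In an exact run $g_i$ is a positive integer, and the result is $2^{g_i^2}$. In a perturbed run, each execution of either loop has $(1\pm O(\delta))g_i\pm O(1)$ iterations. Each doubling adds $1\pm O(\delta)$ to $\log_2z$. For small $\delta$ and large $L$, the final value of $\log_2z$ is therefore within a factor $2$ of $g_i^2$. This is an error of at most $1$ in $h_i$. The initialization and the tests $x_i\le x_0$ cause smaller errors. ∎
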